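# Input-constrained funnel control with global recovery for fully actuated, nearly conservative mechanical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen a recent theorem of Berger on funnel control under hard input constraints. Its sector bound is replaced by forward completeness, and the control signal is bounded independently of the plant. For fully actuated mechanical systems we add a deterministic, model-free supervisor. It keeps the state and the funnel bounded from every initial state, and it ends the saturation in finite time if the reference is feasible with a margin. Away from the reference, gravity and inertial forces may exceed the saturation level by any factor. We assume a uniformly positive definite inertia matrix, a potential bounded from below, polynomial growth, and friction and disturbances below one third of the saturation level. The supervisor performs a search and is not of low complexity.

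## 1. Introduction

This paper improves the main theorem of Berger (2025). For background we refer to that work and to Berger (2024). The plant is

$$
y^{(r)}(t)=f\big(d(t),T(Y)(t),u(t)\big),\qquad y|_{[-h,0]}=y^0\in C^{r-1}([-h,0],\mathbb R^m), \tag{1}
$$

where $Y=(y,\dot y,\dots,y^{(r-1)})$ and $d,f,T,y^0$ are unknown. The control signal $v$ acts through a known saturation,

$$
u(t)=\operatorname{sat}(v(t)). \tag{2}
$$

Since (2) cannot be relaxed, the funnel boundary $\psi$ for the tracking error must be allowed to widen. Under a linear sector bound on $f$ and $T$, Berger (2025, Thm. 3.1) asserts that solutions are global, that the error stays uniformly inside the funnel with $v$ bounded, and that $\psi$ relaxes to its desired shape while the saturation is inactive. The theorem does not bound $\psi$, nor does it say that the saturation ever ends. In Section 4 we show that its controller can drive a free mass to infinity. Then $v$ is unbounded too, so this part of the theorem does not hold as stated.

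The results with bounded funnels that we know of are of two kinds. Some impose a feasibility condition on the actuator (Hopfe et al., 2010; Berger, 2024, Thm. 3.2; Trakas and Bechlioulis, 2026). Others need a plant that stays bounded under all bounded inputs (Trakas and Bechlioulis, 2024; Ni et al., 2026). For robots, bounded-torque tracking controllers use the model and a torque limit above gravity (Loria and Nijmeijer, 1998; Aguiñaga-Ruiz et al., 2009). Swing-up by energy control copes with weak actuators, but uses the energy function of the particular plant (Åström and Furuta, 2000).

We make two improvements. First, a controller with one scalar state achieves all assertions of Berger's theorem for every forward complete system. Second, and mainly, we prove global boundedness and recovery of the funnel for the mechanical systems of Definition 1.2. Recovery requires that the actuator can produce the force along the reference, with a margin for the disturbance. The actuator need not be able to hold the mechanism anywhere else.

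*Nomenclature.* $\|\cdot\|$ is the Euclidean norm, $B_c$ is the closed ball of radius $c$ around $0$, and $\Pi_{\mathcal V}$ is the projection onto a compact convex set $\mathcal V$. Polynomials used as bounds have nonnegative coefficients.

*System class.* As in Berger (2025), $d\in L^\infty(\mathbb R_{\ge0},\mathbb R^p)$, $f$ is continuous, and $T:C([-h,\infty),\mathbb R^{rm})\to L^\infty_{\rm loc}(\mathbb R_{\ge0},\mathbb R^q)$ has the following properties.

- **(P1)** $T(\zeta)|_{[0,t]}$ depends only on $\zeta|_{[-h,t]}$.
- **(P2)** For each $t\ge0$ and $\xi\in C([-h,t],\mathbb R^{rm})$ there are $c,\delta,\tau>0$ such that $\|T(\zeta_1)-T(\zeta_2)\|_{L^\infty[t,t+\tau]}\le c\|\zeta_1-\zeta_2\|_{L^\infty[t,t+\tau]}$ for all continuations $\zeta_1,\zeta_2$ of $\xi$ that stay within $\delta$ of $\xi(t)$ on $[t,t+\tau]$.
- **(P3)** For each $\tau>0$, sets that are uniformly bounded on $[-h,\tau]$ are mapped to bounded sets in $L^\infty[0,\tau]$.

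The assumption on the saturation is also unchanged.

- **(P5)** $\operatorname{sat}$ is continuous, bounded, and equal to the identity on $B_\theta$ for some $\theta>0$.

We set $\bar u=\sup\|\operatorname{sat}\|$ and fix a compact convex set $\mathcal U\supseteq B_\theta$ on which $\operatorname{sat}$ is the identity. For the componentwise saturation, $\mathcal U$ may be the whole box.

**Definition 1.1.** System (1) is *forward complete* if, for every $\omega<\infty$ and every measurable $u:[0,\omega)\to\operatorname{sat}(\mathbb R^m)$, each solution on $[-h,\omega)$ has bounded $Y$.

Berger's sector bound (P4) estimates the right-hand side of (1) by an affine function of $\sup_{s\le t}\|Y(s)\|$. By Gronwall's lemma it implies forward completeness.

**Definition 1.2.** Let $r=2$ and $x=(y,\dot y)$. System (1) is a *nearly conservative mechanical system* if it reads

$$
\mathcal L[y]:=\tfrac{\rm d}{{\rm d}t}\big(M(y)\dot y\big)-\tfrac12\nabla_y\big(\dot y^\top M(y)\dot y\big)+\nabla V(y)=u+w \tag{3}
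$$

and the following hold.

- **(M1)** $M$ and $V$ are $C^2$ and, together with their first two derivatives, grow at most polynomially. Moreover $M=M^\top\ge m_0I$ for some $m_0>0$, and $V$ is bounded from below.
- **(M2)** $w(t)=f_0(d(t),T_0(x)(t),u(t))$, where $f_0$ is continuous, $T_0$ satisfies (P1)–(P3), and $\|f_0\|\le\bar w<\theta/3$.

The term $w$ collects friction and disturbances and may have memory. None of $M,V,w,\bar w$ is known to the controller.

We have $\mathcal L[y]=M(y)\ddot y+Q(y,\dot y)+\nabla V(y)$ with $Q$ a quadratic form in $\dot y$, so (P4) fails in general. Normalize $\inf V=0$. The energy $E=\frac12\dot y^\top M(y)\dot y+V(y)$ satisfies $\dot E=\dot y^\top(u+w)$, hence $\sqrt E$ grows at most linearly. Thus there is a polynomial $\Phi$, independent of $u$ and $w$, with

$$
\|x(t)\|\le\Phi\big(\|x(t_0)\|,\,t-t_0\big),\qquad t\ge t_0\ge0. \tag{4}
$$

In particular, (3) is forward complete.

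*Control objective.* Given $y_{\rm ref}\in W^{r,\infty}(\mathbb R_{\ge0},\mathbb R^m)$, the error $e=y-y_{\rm ref}$ is to be confined by a boundary $\psi$ of desired shape

$$
\psi_{\rm des}(t)=\big(\psi^0-\tfrac\beta\alpha\big)e^{-\alpha t}+\tfrac\beta\alpha .
$$

Widening is permitted only during saturation. For (3) we also want $\psi$ to be bounded and, for feasible references, the saturation to end.

## 2. Funnel control structure

The basic controller is

$$
\boxed{\begin{aligned}
e_1&=e,\qquad e_{i+1}=\dot e_i+k_ie_i,\quad i=1,\dots,r-1,\\
\psi(t)&=\tfrac\beta\alpha+e^{-\alpha t}\max\Big\{\psi^0-\tfrac\beta\alpha,\ \max_{0\le s\le t}e^{\alpha s}\Big(\tfrac{\|e_r(s)\|}{\varepsilon}-\tfrac\beta\alpha\Big)\Big\},\\
k(t)&=\big(1-\|e_r(t)\|^2/\psi(t)^2\big)^{-1},\\
v(t)&=N(k(t))\,e_r(t)/\psi(t),
\end{aligned}} \tag{5}
$$

with design parameters

$$
\boxed{\begin{aligned}
&\alpha,\beta>0,\quad k_1,\dots,k_{r-1}>\alpha,\quad \psi^0>\tfrac\beta\alpha,\quad N\in C(\mathbb R_{\ge0},\mathbb R)\text{ surjective},\\
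&\varepsilon\in(0,1)\text{ with }\varepsilon\big|N\big(\tfrac1{1-\varepsilon^2}\big)\big|>\bar u,\qquad t_{\rm s}\in[0,\infty],\quad t_{\rm s}=\infty\text{ if }r\ne2 .
\end{aligned}} \tag{6}
$$

The signals $e_i$, $k$ and the function $N$ are those of Berger (2025). His differential equation for $\psi$ is replaced by a reflection in the sense of Skorokhod (1961), which needs one scalar state. Since $N$ is surjective, $\varepsilon$ can be chosen arbitrarily close to $1$. So if $\|e_r(0)\|<\psi^0$, one can arrange $\psi(0)=\psi^0$. We do not need this initial condition.

The time $t_{\rm s}$ enables a supervisor for $r=2$, which uses present and past values of $x$ and $x_{\rm ref}=(y_{\rm ref},\dot y_{\rm ref})$. It tries paths that lead to a recorded point of the reference. After a failure it brakes and retraces its own motion backwards. After a success it follows the recorded reference slightly faster than real time, until it has caught up. Searching a countable family is an idea from universal adaptive control (Mårtensson, 1985). Time scaling of robot trajectories goes back to Hollerbach (1984) and Dahl and Nielsen (1990).

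The funnel may have to widen during the search, so the search must use saturated inputs. The next lemma makes this possible.

**Lemma 2.1.** *Every $\nu\in\operatorname{int}\mathcal U$ is a convex combination $\sum_{i=0}^m\lambda_i\operatorname{sat}(v_i)$ with $\operatorname{sat}(v_i)\ne v_i$ and $\|v_i\|\le\bar u+1$.*

**Proof.** The set $U=\{v\mid\operatorname{sat}(v)=v\}$ is compact and contains $\mathcal U$. For a unit vector $\xi$, let $u_0$ maximize $\xi^\top u$ on $U$. Then $u_0+\lambda\xi\notin U$ for $\lambda>0$, and $\operatorname{sat}(u_0+\lambda\xi)\to u_0$ as $\lambda\to0$. Hence the closed convex hull of $S=\{\operatorname{sat}(v)\mid v\notin U,\ \|v\|\le\bar u+1\}$ contains $\mathcal U$. Therefore $\operatorname{int}\mathcal U\subseteq\operatorname{conv}S$, and Carathéodory's theorem applies. $\square$

Fix one such representation for each $\nu$.

*Sampled feedback.* Let $\rho\in(0,1]$, a period $\ell\le\rho^2$, a signal $s$ and a compact convex set $\mathcal V\subset\operatorname{int}\mathcal U$ be given. At each sampling instant $t_n$, compute

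$$
\nu_n=\Pi_{\mathcal V}\big(-s(t_n)/\rho^2\big)
$$

and apply the vectors $v_i$ of Lemma 2.1 in turn, each for time $\lambda_i\ell$. The saturation is then active throughout, and $u$ has mean $\nu_n$ on $[t_n,t_n+\ell)$. To *follow a path $\gamma$ with $\mathcal V$* means to use this feedback with $s=\dot y-\dot\gamma+k_1(y-\gamma)$.

*Candidates.* A candidate $c=(L,\varphi)$ consists of a rational $L\ge1$ and an $\mathbb R^m$-valued polynomial $\varphi$ with rational coefficients. For $x^0,x^1\in\mathbb R^{2m}$ it defines the path

$$
\gamma_c(x^0,x^1)(t)=H(t)+t^2(L-t)^2\varphi(t),\qquad t\in[0,L],
$$

where $H$ is the cubic with $(H,\dot H)(0)=x^0$ and $(H,\dot H)(L)=x^1$. Fix a sequence $c_j=(L_j,\varphi_j)$ with $L_j\le j$ in which every candidate occurs infinitely often at two consecutive indices.

*Supervisor.* At the first time $t\ge t_{\rm s}$ at which the signal $v$ of (5) is not in $\operatorname{int}\mathcal U$, the last line of (5) is replaced for good by a succession of *cycles*. A cycle starting at time $t_{\rm c}$ sets $x^1=x_{\rm ref}(t_{\rm c})$ and makes *trips* $j=1,2,\dots$. If trip $j$ starts at time $\tau$, put $\rho=e^{-\tau}$ and $\ell=L_j/\lceil L_j/\rho^2\rceil$. The trip consists of (S1) and, on failure, (S2) and (S3).

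- **(S1) Attempt.** On $[\tau,\tau+L_j]$ follow $\gamma_{c_j}(x(\tau),x^1)(\cdot-\tau)$ with $B_{\theta/3}$. If $\|x(\tau+L_j)-x^1\|\le\sqrt\rho$, the trip is successful; go to (S4).
- **(S2) Braking.** Use the sampled feedback with $s=\dot y$ and $B_{\theta/3}$. Stop at the first sampling instant $b\ge\tau+L_j$ with $\|\dot y(b)\|\le\rho$ or $b-\tau-L_j\ge\rho^{-2}$.
- **(S3) Return.** On $[b,2b-\tau]$ follow $\gamma(t)=y(2b-t)$ with $(1-\rho)\mathcal U$. Then start trip $j+1$.

After a successful trip the cycle continues with the same $\rho$ and $\ell$.

- **(S4) Catching up.** Let $t_1=\tau+L_j$ and $\Delta=t_1-t_{\rm c}\ge1$, and let $\Lambda$ be the least multiple of $\ell$ with $\Lambda\ge(1+t_{\rm c})\Delta$. On $[t_1,t_1+\Lambda]$ follow $\gamma=y_{\rm ref}\circ\sigma$ with $(1-\rho)\mathcal U$, where
$$
\sigma(t)=t-\Delta\,\chi\big((t-t_1)/\Lambda\big),\qquad \chi(s)=1-3s^2+2s^3 .
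$$
If $\|x-(\gamma,\dot\gamma)\|$ reaches $2$, start a new cycle at once.
- **(S5) Tracking.** Apply $v=\Pi_{\mathcal U}(-k\,e_2/\rho^2)$ as long as $\|e_2\|<\varepsilon\beta/\alpha$. When this fails, start a new cycle.

In (S4) we have

$$
t_{\rm c}\le\sigma(t)\le t,\qquad 0\le\dot\sigma-1\le\frac{3}{2(1+t_{\rm c})},\qquad|\ddot\sigma|\le\frac6{1+t_{\rm c}}, \tag{7}
$$

and $(\gamma,\dot\gamma)$ runs from $x^1$ to $x_{\rm ref}(t_1+\Lambda)$. In particular, the supervisor is causal.

We next show that a suitable candidate always exists. Controllability by small inputs is classical for conservative systems on compact manifolds (Lobry, 1974). Here the energy levels need not be compact, and we use reversibility in place of recurrence.

**Lemma 2.2.** *Assume (M1). For all $\eta>0$ and $x^0,x^1\in\mathbb R^{2m}$ there is a candidate $c$ with $\|\mathcal L[\gamma_c(x^0,x^1)]\|_\infty<\eta$.*

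**Proof.** Write $x\rightsquigarrow x'$ if a $W^{2,\infty}$ path $\gamma$ of positive duration leads from the state $x$ to the state $x'$ with $\|\mathcal L[\gamma]\|_\infty<\eta$. This relation is transitive. It is also open, since the end states can be moved by adding a small cubic. Let $\bar x=(y,-\dot y)$. As $Q$ is even in $\dot y$, time reversal shows that $x\rightsquigarrow x'$ implies $\bar x'\rightsquigarrow\bar x$.

We claim that every state leads to a *rest state*, that is, a state with zero velocity. Let the system move freely for one time unit, and then apply the force $-\frac\eta2\dot y/\|\dot y\|$ as long as $\dot y\ne0$. Since $\dot E=-\frac\eta2\|\dot y\|$, the path has finite length and $x,\ddot y$ stay bounded. If $\dot y$ does not reach zero in finite time, there are arbitrarily large $t$ with $\|\dot y(t)\|$ arbitrarily small. Adding a cubic on $[t-1,t]$ then cancels the final velocity and changes the force by $O(\|\dot y(t)\|)<\eta/2$. This proves the claim.

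Now let $x\rightsquigarrow x'$, and choose rest states $p,p'$ with $\bar x\rightsquigarrow p$ and $x'\rightsquigarrow p'$. Reversal gives $p\rightsquigarrow x$, so $p\rightsquigarrow p'$. Reversing again gives $p'\rightsquigarrow p$. Hence $x'\rightsquigarrow p'\rightsquigarrow p\rightsquigarrow x$. Thus $\rightsquigarrow$ is an equivalence relation with open classes. As $\mathbb R^{2m}$ is connected, $x^0\rightsquigarrow x^1$.

By inserting loops we may assume that the duration is at least $1$. Mollifying the force does not increase its norm and gives a $C^2$ path from $x^0$ that is arbitrarily close to $x^1$ at a rational time $L\ge1$. A small cubic corrects the end state. The difference between the resulting path and $H$ vanishes at $0$ and $L$ together with its derivative. By Weierstrass' theorem it is a $C^2$ limit of polynomials with the same property, hence of polynomials $t^2(L-t)^2\varphi(t)$ with rational $\varphi$. $\square$

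The last lemma shows that following and braking become accurate for large $\tau$. Part (a) uses the Lyapunov function of Slotine and Li (1987).

**Lemma 2.3.** *Assume (M1) and (M2). Let $\mu\in(0,1]$ and let $P$ be a polynomial. There are $\tau_0$ and a polynomial $P_1$, depending only on $M,V,\bar w,\mu,P$ and the controller, such that the following holds for $\tau\ge\tau_0$, $\rho=e^{-\tau}$ and $\ell\le\rho^2$.*

*(a) Let $\gamma,\dot\gamma,\ddot\gamma$ be bounded by $P(\tau)$, and put $z=\mathcal L[\gamma]-w$ and $\zeta=x-(\gamma,\dot\gamma)$. Suppose that either*

- *$\gamma$ is followed with $\mathcal V$, and the mean $z_n$ of $z$ over each sampling interval satisfies $z_n+B_\mu\subseteq\mathcal V$; or*
- *$u=\Pi_{\mathcal U}(-gs)$ with $s=\dot y-\dot\gamma+k_1(y-\gamma)$ and $g(t)\ge\rho^{-2}$, and $z+B_\mu\subseteq\mathcal U$ almost everywhere.*

*If initially $\|\zeta\|\le2\delta$, where $\rho\le\delta\le\rho^{1/3}$, then $\|\zeta\|\le P_1(\tau)\delta$ as long as the feedback is applied.*

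*(b) If $\mu\le\theta/3-\bar w$ and (S2) starts in a state $x^0$ with $\|x^0\|\le P(\tau)$, then it ends with $\|\dot y(b)\|\le\rho$. Throughout, $\|x\|\le\Psi(\|x^0\|)$, where the polynomial $\Psi$ depends only on $M,V,\mu$.*

**Proof.** Let $\nu=\Pi_{\mathcal V}(-gs)$ and $z+B_\mu\subseteq\mathcal V\subseteq B_{\bar u}$. For $s\neq0$, the point $z'=z-\mu s/\|s\|$ lies in $\mathcal V$, so $(-gs-\nu)^\top(z'-\nu)\le0$. Hence $g\,s^\top(\nu-z')\le\nu^\top z'-\|\nu\|^2\le\bar u^2/4$. For all $s$ we obtain

$$
s^\top(\nu-z)\le-\mu\|s\|+\frac{\bar u^2}{4g}. \tag{8}
$$

Below, $p,p_1,p_2\ge1$ denote values at $\tau$ of polynomials with the permitted dependence.

(a) Let $W=\frac12s^\top M(y)s$. From (3) we obtain $M(y)\dot s=u-z+R_1$, where

$$
R_1=\big(M(\gamma)-M(y)\big)\ddot\gamma+Q(\gamma,\dot\gamma)-Q(y,\dot y)+\nabla V(\gamma)-\nabla V(y)+k_1M(y)(\dot y-\dot\gamma).
$$

Thus $\dot W=s^\top(u-z+R_2)$ with $R_2=R_1+\frac12\big(\frac{\rm d}{{\rm d}t}M(y)\big)s$. While $\|\zeta\|\le1$, (M1) gives

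$$
\|R_2\|\le p\|\zeta\|,\qquad\|\dot s\|,\ \|z\|,\ \|M(y)\|\le p .
$$

For large $\tau$ we have $2\delta<\mu/(2p)$. Consider the solution up to the first time at which $\|\zeta\|=\mu/(2p)$. Until then $\|R_2\|\le\mu/2$.

In the sampled case, $s$ varies by at most $p\ell$ on a sampling interval and $u$ has mean $\nu_n$. So (8) yields

$$
W(t_{n+1})-W(t_n)\le\ell\big(-\tfrac\mu2\|s(t_n)\|+p_1\rho^2\big).
$$

Hence $W(t_{n+1})\le W(t_n)$ unless $\|s(t_n)\|\le2p_1\rho^2/\mu$, in which case $\|s(t_{n+1})\|\le(2p_1/\mu+p)\rho^2$. In the unsampled case, $\dot W\le-\frac\mu2\|s\|+\bar u^2\rho^2/4$.

Since $m_0\|s\|^2\le2W\le p\|s\|^2$, in both cases $\|s\|\le p_2\delta$. The stable equation $\frac{\rm d}{{\rm d}t}(y-\gamma)=-k_1(y-\gamma)+s$ then gives $\|\zeta\|\le P_1(\tau)\delta$ for a suitable $P_1$. As $\delta\le e^{-\tau/3}$, this is less than $\mu/(2p)$ for large $\tau$. So that level is never reached.

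(b) Let $E_0=E(x^0)$ and choose $\Psi$ with

$$
\Psi(\|x^0\|)\ge\|x^0\|+4E_0/\mu+\sqrt{2E_0/m_0}+1 .
$$

While $\|x\|\le\Psi(\|x^0\|)$ we have $\|\dot x\|\le p$. On every sampling interval of (S2), $\|\dot y(t_n)\|>\rho$. Apply (8) with $z$ equal to the mean of $-w$. For large $\tau$,

$$
E(t_{n+1})-E(t_n)\le\ell\big(-\mu\|\dot y(t_n)\|+p_1\rho^2\big)\le-\tfrac\mu2\ell\|\dot y(t_n)\|,
$$

and the distance covered by $y$ is at most $2\ell\|\dot y(t_n)\|$. At sampling instants, therefore, $y$ has moved by at most $4E_0/\mu$ in total and $\|\dot y\|\le\sqrt{2E_0/m_0}$. Between them $x$ moves by at most $p\ell<1$. So the level $\Psi(\|x^0\|)$ is not reached.

The duration of (S2) is at most $2E_0/(\mu\rho)$, which is less than $\rho^{-2}$ for large $\tau$. Hence (S2) stops because $\|\dot y(b)\|\le\rho$. $\square$

## 3. Funnel control – main result

A solution on $[-h,\omega)$ is a function $y\in C^{r-1}$ with $y|_{[-h,0]}=y^0$ and $y^{(r-1)}$ locally absolutely continuous on $[0,\omega)$, which satisfies (1), (2) almost everywhere with the signal $v$ of Section 2. At a switching instant, $v$ takes its new value. A solution is maximal if it has no proper right extension.

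**Theorem 3.1.** *Let (1) be forward complete, let $\operatorname{sat}$ satisfy (P5), let $y_{\rm ref}\in W^{r,\infty}(\mathbb R_{\ge0},\mathbb R^m)$, and choose parameters as in (6). The closed loop has a solution, every solution has a maximal extension, and every maximal solution has the following properties.*

*(i) $\omega=\infty$.*

*(ii) For all $t\ge0$ and $i=1,\dots,r$ we have $\|e_i(t)\|\le C_i\psi(t)$, where $C_r=\varepsilon$ and*

$$
C_i=\max\Big\{\frac{\|e_i(0)\|}{\psi(0)},\ \frac{C_{i+1}}{k_i-\alpha}\Big\},\qquad i<r .
$$

*Moreover $k\le\bar k:=(1-\varepsilon^2)^{-1}$ and $\|v\|\le\max\{\bar u+1,\ \max_{[1,\bar k]}|N|\}$.*

*(iii) If $v=\operatorname{sat}(v)$ on an interval $[t_0,t_1)$, then on this interval*

$$
\psi(t)=\tfrac\beta\alpha+\big(\psi(t_0)-\tfrac\beta\alpha\big)e^{-\alpha(t-t_0)} .
$$

*Suppose in addition that (1) is a nearly conservative mechanical system and that $t_{\rm s}<\infty$.*

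*(iv) The state $x$ and the funnel boundary $\psi$ are bounded. More precisely, $\|x(t)\|\le R$ for all $t\ge0$, where $R$ depends only on $M,V,\bar w,x(0),\|x_{\rm ref}\|_\infty$ and the controller.*

*(v) If $u_{\rm ref}=\mathcal L[y_{\rm ref}]$ satisfies*

$$
u_{\rm ref}(t)+B_{\bar w+\kappa}\subseteq\mathcal U\quad\text{for some }\kappa>0\text{ and almost all sufficiently large }t, \tag{9}
$$

*then the saturation is inactive after a finite time. Consequently $\psi-\psi_{\rm des}\to0$ exponentially, and $\|e_2(t)\|<\psi_{\rm des}(t)$ for all large $t$.*

**Proof.** We proceed in six steps.

*Step 1: We prove existence and (i).* We use the local existence theorem of Ilchmann and Ryan (2009, Thm. B.1), in the variant with the local property (P3) used by Berger (2025). Let $F(t,\xi,\eta)$ be measurable in $t$, continuous in $(\xi,\eta)$ and locally essentially bounded, and let $\hat T$ satisfy (P1)–(P3). Then every continuous history on $[-h,t_0]$ has a continuation that solves $\dot Y=F(t,Y,\hat T(Y))$ on an interval to the right of $t_0$.

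The operator $Y\mapsto(T(Y),e_r,\psi)$ satisfies (P1)–(P3), because a running maximum is nonexpansive in the supremum norm. Between switching instants, $v$ is constant or a continuous function of $(e_r,\psi)$ on the closed set $\{\|e_r\|\le\varepsilon\psi,\ \psi\ge\beta/\alpha\}$. We extend this function continuously to the whole space, so that the existence theorem applies. All exit conditions are closed, so the law in force at a given instant remains in force for a positive time. Hence solutions exist, and Zorn's lemma gives maximal extensions.

Suppose that a maximal solution has $\omega<\infty$. Then $Y$ is bounded by forward completeness, and $y^{(r)}$ is essentially bounded by (P3). So $Y$ has a limit at $\omega$. Each cycle contains a trip, each trip lasts at least one time unit, and each sampling interval has at most $m+1$ pieces. Thus only finitely many switches precede $\omega$. The solution can therefore be continued, a contradiction.

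*Step 2: We prove (ii) and (iii).* By (5), $\|e_r\|\le\varepsilon\psi$, which gives the bounds on $k$ and $v$. Furthermore $e^{\alpha t}\psi(t)$ is nondecreasing. If $\|e_{i+1}\|\le C_{i+1}\psi$, variation of constants gives

$$
\frac{\|e_i(t)\|}{\psi(t)}\le e^{-(k_i-\alpha)t}\frac{\|e_i(0)\|}{\psi(0)}+\big(1-e^{-(k_i-\alpha)t}\big)\frac{C_{i+1}}{k_i-\alpha}\le C_i .
$$

This is the estimate of Berger (2025, Lem. 2.1), and (ii) follows by induction.

We claim that $v(t)=\operatorname{sat}(v(t))$ implies $\|e_r(t)\|<\varepsilon\psi(t)$. Under the last line of (5), equality would give $\|v(t)\|>\bar u$ by (6). In (S1)–(S4) the saturation is always active. In (S5) we have $\|e_2\|<\varepsilon\beta/\alpha<\varepsilon\psi$. This proves the claim. Where the strict inequality holds, the outer maximum in (5) is locally constant, which proves (iii).

From now on the system is mechanical and $t_{\rm s}<\infty$. The constants in Steps 3–5 depend only on the data listed in (iv).

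*Step 3: There is $R_0\ge\|x_{\rm ref}\|_\infty$ such that $\|x\|\le R_0$ outside the trips and at the start of each cycle.* On $[0,t_{\rm s}]$ use (4). From $t_{\rm s}$ until the supervisor takes over, the saturation is inactive. So $\psi$ decreases, $\|e_2\|\le\varepsilon\psi(t_{\rm s})$, and $\dot e=-k_1e+e_2$ bounds $x$. In (S4), (7) gives $\|x\|\le2+\frac52\|x_{\rm ref}\|_\infty$. Finally, (S5) starts with $\|x-x_{\rm ref}\|\le2$ and keeps $\|e_2\|\le\varepsilon\beta/\alpha$, which again bounds $x$.

*Step 4: A late unsuccessful trip returns to its initial state with reversed velocity, up to a summable error.* Set

$$
\mu=\min\big\{1,\ \tfrac12(\theta/3-\bar w)\big\}.
$$

If trip $j$ starts at time $\tau$, then $L_j\le j\le\tau+1$. By (4), $x$ is bounded by a polynomial in $\tau$ during (S1). For large $\tau$, Lemma 2.3(b) gives $\|\dot y(b)\|\le\rho$ and shows that $x$, and hence $\ddot y$, is bounded by a polynomial in $\tau$ on $[\tau,b]$.

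The return path $\gamma(t)=y(2b-t)$ satisfies

$$
\mathcal L[\gamma](t)=(u+w)(2b-t).
$$

The reflection $t\mapsto2b-t$ maps the sampling intervals of (S3) onto those of (S1) and (S2), on which the mean of $u$ lies in $B_{\theta/3}$. Therefore the means of $z=\mathcal L[\gamma]-w$ satisfy

$$
\|z_n\|\le\theta/3+2\bar w\le\theta-4\mu .
$$

Once $\rho\theta\le3\mu$, this gives $z_n+B_\mu\subseteq(1-\rho)\mathcal U$. The error at time $b$ is $2\|\dot y(b)\|\le2\rho$, so Lemma 2.3(a) applies with $\delta=\rho$. We obtain $\tau_0$ and a polynomial $P_1$ such that every unsuccessful trip with $\tau\ge\tau_0$ satisfies

$$
\|x(2b-\tau)-\bar x(\tau)\|\le P_1(\tau)e^{-\tau}. \tag{10}
$$

Starting times of trips are at least one time unit apart. Hence the right-hand sides of (10), summed over all trips that start at or after time $t$, are bounded by

$$
D(t)=\sum_{n\ge0}P_1(t+n+1)e^{-t-n},
$$

and $D(t)\to0$ as $t\to\infty$. Enlarge $\tau_0$ so that $D\le1$ on $[\tau_0,\infty)$. Then, on the whole of any trip $j$ with $\tau\ge\tau_0$,

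$$
\|x\|\le\Phi(\|x(\tau)\|,j)+\Psi\big(\Phi(\|x(\tau)\|,j)\big)+1. \tag{11}
$$

*Step 5: We bound the number of trips per cycle and prove (iv).* A trip that starts before $\tau_0$ ends before $\tau_1=\tau_0+2(\tau_0+2+e^{2\tau_0})$. By Step 3, (4) and (10), all trips start in the ball $K\subset\mathbb R^{2m}$ of radius

$$
R_1=\max\{R_0,\ \Phi(\|x(0)\|,\tau_1)\}+1 .
$$

All targets $x^1$ lie in $K$ as well.

Call a candidate $c$ *good* for $(x^0,x^1)$ if $\|\mathcal L[\gamma_c(x^0,x^1)]\|_\infty<\mu$. This is an open condition on $(x^0,x^1)$. By Lemma 2.2 and compactness, there are a finite set $\mathcal C$ of candidates and $\lambda>0$ with the following property. For every $(x^0,x^1)\in K\times K$, some $c\in\mathcal C$ is good for all $(x',x^1)$ with $x'\in K$ and $\|x'-x^0\|\le\lambda$.

The paths $\gamma_c$ with $c\in\mathcal C$ and end states in $K$ are uniformly bounded in $C^2$. If a good one is used in (S1), the initial error is zero and $\|z\|\le\mu+\bar w\le\theta/3-\mu$. By Lemma 2.3(a), the final error is at most a polynomial in $\tau$ times $\rho$. So there is $\tau_2\ge\tau_0$ such that every such attempt with $\tau\ge\tau_2$ is successful. We also require $D(\tau_2)\le\lambda$.

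Put $j_0=\lceil\tau_2\rceil+1$, and choose $j^*$ so that each $c\in\mathcal C$ occurs at two consecutive indices in $[j_0,j^*]$. Suppose that a cycle reaches trip $j_0$, in the state $x^0$. This trip starts no earlier than $\tau_2$. By (10), the trips $j_0+2,j_0+4,\dots$ of the cycle start within $\lambda$ of $x^0$. One of the indices $j_0,j_0+2,\dots$ up to $j^*$ carries the candidate that is good for all these states. Hence every cycle has a successful trip with index at most $j^*$.

Now $x$ is bounded by Step 3 outside the trips, by $\Phi(\|x(0)\|,\tau_1)$ on trips that start before $\tau_0$, and by (11) with $\|x(\tau)\|\le R_1$ and $j\le j^*$ on all other trips. This gives $R$. By (5), $\psi\le\max\{\psi^0,\|e_2\|_\infty/\varepsilon\}$, which completes the proof of (iv).

*Step 6: We prove (v).* We may assume $\kappa\le3$. Suppose that there are infinitely many cycles, so that their starting times $t_{\rm c}$ tend to infinity. By Step 5 each of them reaches (S4), with $\tau\ge t_{\rm c}$. There the path $\gamma=y_{\rm ref}\circ\sigma$ is bounded in $W^{2,\infty}$, uniformly over all cycles. Since $Q$ is quadratic in the velocity,

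$$
\mathcal L[\gamma]=u_{\rm ref}\circ\sigma+(\dot\sigma^2-1)\big(u_{\rm ref}-\nabla V(y_{\rm ref})\big)\circ\sigma+\ddot\sigma\,\big(M(y_{\rm ref})\dot y_{\rm ref}\big)\circ\sigma .
$$

By (7), the last two terms together have norm at most $\kappa/3$ for large $t_{\rm c}$. As $\sigma\ge t_{\rm c}$, condition (9) gives $z+B_{2\kappa/3}\subseteq\mathcal U$ almost everywhere. For small $\rho$ it follows that $z+B_{\kappa/3}\subseteq(1-\rho)\mathcal U$. By convexity, the same holds for the means $z_n$.

Apply Lemma 2.3(a) with margin $\kappa/3$ and $\delta=\sqrt\rho$. For large $t_{\rm c}$, (S4) is not interrupted and ends with $\|x-x_{\rm ref}\|\le\rho^{1/3}$.

In (S5) we have $u=v$. Apply the unsampled case of the lemma with $\gamma=y_{\rm ref}$, $g=k/\rho^2$ and $\delta=\rho^{1/3}$. It bounds $\|e_2\|$ by a polynomial in $\tau$ times $e^{-\tau/3}$ for as long as (S5) lasts. For large $t_{\rm c}$ this is less than $\varepsilon\beta/\alpha$. So (S5) never ends, a contradiction.

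Hence either the supervisor never takes over, or there is a last cycle. By Step 5, a last cycle stays in (S5) forever. In both cases the saturation is eventually inactive. The remaining assertions follow from (iii), (ii) and $\varepsilon<1$. $\square$

**Remark 3.2.** For uniformly continuous $u_{\rm ref}$ and $\operatorname{sat}(\mathbb R^m)=\mathcal U$, condition (9) is sharp up to the boundary case. Suppose that $\operatorname{dist}(u_{\rm ref}(t)-w,\mathcal U)$ does not tend to zero for some constant $w\in B_{\bar w}$. Then there are arbitrarily late intervals $I$ of fixed length on which the mean of $u_{\rm ref}-w$ keeps a fixed distance from $\mathcal U$. Integrating (3) for $y$ and for $y_{\rm ref}$ shows that the mean of $u$ differs from it by $O(\sup_I\|x-x_{\rm ref}\|)$. So $\limsup\|e_2\|$ has a positive lower bound for all admissible inputs, and no controller recovers a sufficiently narrow funnel.

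**Remark 3.3.** The bound $\|w\|\le\bar w$ is needed only while $\|x\|\le R+1$. Indeed, if $\|x\|$ reached $R+1$, we could replace $w$ by the time signal that agrees with it until then and vanishes afterwards, contradicting (iv). Thus, for given data, sufficiently small viscous friction is covered. Some restriction on friction is unavoidable. For a viscously damped pendulum the lower equilibrium is exponentially stable, so for small $\bar u$ no input swings it up, although the upright position satisfies (9).

**Remark 3.4.** Assertions (iv) and (v) are proved only for the class of Definition 1.2, in which $u$ is the generalized force belonging to $y$. We do not know whether the factor $1/3$ is optimal, and we give no estimate of the recovery time. The gains and sampling rates of the supervisor grow exponentially with the starting time of a trip, so it is not intended as a practical design. It is never invoked if $v$ stays in $\operatorname{int}\mathcal U$ after $t_{\rm s}$.

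## 4. Examples

We compare the controllers analytically, using the componentwise saturation at level $\theta$.

*A free mass.* Consider $\ddot y=u$ with $m=1$ and $y_{\rm ref}=0$. This system satisfies (P4) as well as (M1) and (M2). The controller of Berger (2025) is

$$
v=N(k)e_2,\qquad\dot\psi=-\alpha\psi+\beta+\psi\,\frac{|v-\operatorname{sat}(v)|}{|e_2|}.
$$

Let $\alpha,\beta,k_1,N$ be any admissible parameters. Since $N$ is unbounded above and below, there are $1<k_-<k_+$ with $N(k_-)=\alpha/2$, $N(k_+)=2\alpha$ and $N\ge\alpha/2$ on $[k_-,k_+]$. Take $\dot y(0)=0$ and $y(0)$ large, and choose $\psi^0$ so that $k(0)\in(k_-,k_+)$.

As long as $k\in[k_-,k_+]$, we have $v>\theta$ and $y=y(0)+\theta t^2/2$. Moreover,

$$
\frac{\rm d}{{\rm d}t}\ln\frac{e_2}{\psi}=\alpha-N(k)+\frac{\dot e_2+\theta}{e_2}-\frac\beta\psi .
$$

The last two terms tend to zero as $y(0)\to\infty$, uniformly in $t$. For large $y(0)$ the derivative is therefore positive at $k=k_-$ and negative at $k=k_+$. So $k$ never leaves $[k_-,k_+]$, and $y$, $\psi$ and $v\ge\alpha e_2/2$ all tend to infinity.

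Under the controller of Section 2 with $t_{\rm s}<\infty$, Theorem 3.1 gives bounded signals and recovery of the funnel from every initial state.

*A weakly actuated robot.* Consider a planar chain of $m$ rigid links under gravity, with a motor at each revolute joint. Then $M$ and $V$ are trigonometric polynomials in the joint angles $y\in\mathbb R^m$, and (M1) holds. For $m\ge2$ the Coriolis terms violate (P4) in general. By Lemma 2.2, arbitrarily small torques can produce unbounded motions of the unperturbed chain. So the results for plants that are bounded under bounded inputs do not apply either.

Let $y_{\rm ref}$ be any equilibrium, for instance the upright position, or any bounded free motion. Then $u_{\rm ref}=0$, and (9) holds for every $\theta>0$ and every $\bar w<\theta/3$. Without knowing any mass or length, the controller brings the chain from any initial state into the desired funnel and keeps it there, however small the torque limit is compared with gravity.
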